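# Local Input to State Stability of Soft-Landing Gaits under Unknown Dissipative Impacts: Application to PD Controlled Bipeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for walking robots usually prescribe the order of the contacts and the outcome of each impact. A disturbed foot, however, may land on a corner, bounce, rock and slip. This paper proves local exponential input to state stability (e-ISS), modulo horizontal position and heading, for 3D bipeds in a rigid body model that allows all of these motions. The contact law is unknown. We assume that it respects the friction cone, is strictly dissipative, and leaves a foot at rest while static friction can hold it. The results concern *soft* gaits, which have a double support phase, land with zero velocity, lift off vertically, and have vertical ground reactions just after each change of support. For these gaits, linear stability of the usual hybrid model and a small gain condition on the landing foot imply e-ISS with respect to forces, inertial errors and ground heights. If the feet are flat and all joints are actuated, the nominal torque plus high gain joint PD control meets these conditions without contact or attitude sensing. Under a rank condition, every regular, strictly feasible gait of such a robot with a double support phase can be made soft by an arbitrarily small change of its configuration trajectory.

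## I. Introduction

Formal results on bipedal walking are usually obtained in a hybrid model, where the feet touch the ground in a prescribed order and each foot strike is a known smooth map [1], [20]. Kolathaya, Reher and Ames [8] used input to state stability (ISS) to explain why the humanoid DURUS walks under time based PD control, although its model is uncertain and it has no foot force sensors. They treat the error in the impact map as a disturbance and assume that identification makes it small. Related work connects ISS of a hybrid orbit to that of its Poincaré map [18] and proves ultimate boundedness under PD control [7]. These results also prescribe the contact sequence.

For a flat foot, the impact error need not be small even if every parameter is known. Consider a symmetric planar foot, and suppose that an impulse which changes the vertical velocity of one end by $1$ changes that of the other end by $c\in(0,1)$. A flat plastic landing at unit speed stops the foot. With an infinitesimal tilt, the heel and toe velocities change as
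$$(-1,-1)\to(0,\,c-1)\to(c(1-c),\,0).$$
The heel leaves the ground at a speed that does not shrink with the tilt. This sensitivity is classical; see [6]. In three dimensions a landing can involve slip and infinitely many impacts, and it can disturb the other foot as well.

Earlier results on multiple contacts fall into three groups. Trajectories through simultaneous impacts have been analyzed when the constraints are orthogonal or the outcome is independent of the impact order [13], [15]. Tracking has been established for fully actuated frictionless systems with switching controllers [3], [10]. Stability of static postures and equilibria is studied in [4], [9], [14], [17], and [17] shows that a frictional equilibrium can be unstable even with plastic impacts. We know of no earlier proof of ISS for a gait of a floating base robot under unilateral frictional contact and unknown multiple impacts.

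This paper provides such a proof, locally, for the soft gaits of Definition 4 and the contact laws of Definition 2.

1. Theorem 1 transfers linear stability from the usual hybrid model to all of these contact laws at once. It requires the height and tilt of the landing foot to be regulated well enough.
2. Theorem 2 verifies this for joint PD control with feedforward, when the feet are flat and all joints are actuated. Theorem 3 treats underactuated robots whose linearized step is null controllable.
3. Theorem 4 constructs soft gaits from given gaits, including gaits with impacts. It requires actuated joints, a rank condition, and a controllability condition that is automatic for flat feet.

Walking without impacts is an old idea [2]. Its difficulty is that the guard is met tangentially, so a height error $h$ causes impacts of speed $\sqrt h$ [12] and the usual Poincaré analysis fails. We show that under vertical loads all resulting motion of the feet stops within a time of order $\sqrt h$. Its lasting effect is therefore of order $h$. The proof borrows the use of time as a state from [6], the rescaling of motions near a contact from [5], [17], and impact invariant velocities from [21].

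Section II defines ISS and gives a small gain lemma. Section III describes the model. Section IV proves that the feet settle in finite time, and Section V applies this to touchdown and lift-off. Section VI contains the main theorem, and Section VII its applications.

## II. Preliminaries on Input to State Stability

Let $\varepsilon(t)$ be the distance of a solution from a reference motion, and let $\|d\|$ be the size of the disturbance. Solutions need not be unique.

**Definition 1.** *The reference is locally e-ISS if there are $\delta,\gamma>0$ and $\beta,\iota\in\mathcal K_\infty$ such that every solution with $\varepsilon(0)+\|d\|\le\delta$ satisfies*
$$\varepsilon(t)\le\beta(\varepsilon(0))e^{-\gamma t}+\iota(\|d\|)$$
*on its interval of existence.*

The step to step dynamics will be set valued. The next lemma replaces linearization.

**Lemma 1.** *Let $\mathcal A$ be Schur stable, let $L\sum_{j\ge0}\|\mathcal C\mathcal A^j\|<1$, and let $c>0$. There are a norm $V$ and constants $\varrho\in(0,1)$ and $c'$ such that, for small $|y|$,*
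$$|y^+-\mathcal Ay|\le L|\mathcal Cy|+c(|y|^2+\|d\|)\quad\Longrightarrow\quad V(y^+)\le\varrho V(y)+c'\|d\|.$$

*Proof.* Put
$$V(y)=\sum_{j\ge0}\varrho^{-j}\big(|\mathcal C\mathcal A^jy|+\alpha|\mathcal A^jy|\big).$$
For $\varrho$ near $1$ and $\alpha>0$ small, $V(y)\le S|y|$ with $LS\le\varrho$. Also $V(\mathcal Ay)=\varrho(V(y)-|\mathcal Cy|-\alpha|y|)$. The triangle inequality gives
$$V(y^+)\le\varrho V(y)-\varrho\alpha|y|+Sc(|y|^2+\|d\|),$$
and the claim follows for $|y|\le\varrho\alpha/(Sc)$. ∎

## III. Robot Walking Model and Control

### A. Dynamics

The robot is a tree of rigid links with a floating base, and its nominal model is left-right symmetric. Its configuration is $q\in Q$, its joint coordinates are $\theta$, and its state is $\xi=(q,v)$.

Each foot has contact points $p_i(q)\in\mathbb R^3$ with Jacobians $J_i$. They are the vertices of its *sole*, which is a convex polygon (a flat foot), a segment or a point. Let $\mathbf n$ be the upward unit vector. The ground under each foot is horizontal, and the gap $g_i$ is $\mathbf n^Tp_i$ minus the height of that ground. A foot is *planted* if all its contact points have zero gap and zero velocity. It is *clear* if all its gaps are positive.

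The disturbance $d$ has three parts:

- a measurable generalized force $d_f(t)$, which need not be matched;
- a constant error $d_m$ in the inertial parameters;
- the ground heights, each of which may be reset in the middle of the scheduled swing of its foot.

We write $\|d\|$ for the supremum of their sizes.

Following [6], we describe a motion by a locally Lipschitz curve $s\mapsto(t,q,v,\Lambda)$ with $t'\ge0$, where $\Lambda_i$ is the accumulated impulse at $p_i$:
$$q'=v\,t',\qquad Dv'+H\,t'=(Bu+d_f)\,t'+\sum_iJ_i^T\Lambda_i'.\tag{1}$$
Primes denote $d/ds$ and dots denote $d/dt$. The inertia matrix $D$ and the vector $H$ of Coriolis, gravity and passive joint forces are smooth in the state and in $d_m$.

An *impact* is a maximal interval on which $t$ is constant. Such intervals are required to be bounded. The value of a quantity *at a time* means its value at either end of the corresponding interval.

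An *ideal motion* is the solution of the differential equation obtained by holding the chosen stance feet fixed with bilateral reactions $\lambda_i$, and otherwise ignoring the ground. Its reactions are *strictly admissible* if they can be chosen in a compact subset of the interior of the Coulomb cone $K_\mu$, where $\mu>0$ is the friction coefficient.

**Definition 2.** *Fix $\eta>0$. A solution is a curve that satisfies (1) and the following conditions.*

- **(C1)** *$g_i\ge0$, and $\Lambda_i'=0$ almost everywhere on $\{g_i>0\}$.*
- **(C2)** *$\Lambda_i'\in K_\mu$ almost everywhere.*
- **(C3)** *Between any two parameter values that are not interior to an impact,*
$$\int\sum_i(J_iv)\cdot\Lambda_i'\,ds\le-\eta\int\sum_i|J_iv|\,|\Lambda_i'|\,ds.$$
- **(C4)** *Suppose the stance feet are planted at $t_1$. If the ideal motion from that state has strictly admissible reactions on $[t_1,t_2]$ and keeps the remaining foot, if any, clear, then the curve follows it on $[t_1,t_2]$.*

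Coulomb's law alone can leave a loaded foot a choice between staying and leaving [17]. Condition (C4) is the choice made in hybrid walking models. We use it only on two intervals per step, and never during a landing.

**Example 1.** Condition (C3) covers the following laws, and the law may change from one impact to the next.

(a) Suppose Coulomb friction acts incrementally, and the positive normal work in an impact is at most $c_r^2$ times the absorbed normal work, with $c_r<1$. Adding the normal and tangential work gives (C3) with
$$\eta=\min\Big\{\mu,\frac{1-c_r^2}{1+c_r^2}\Big\}\Big/\sqrt{1+\mu^2}.$$
This includes sustained contact, energetic restitution [16], and Routh's process with the contacts resolved in any order [6].

(b) For Moreau's inelastic law [11], interpolate linearly across a velocity jump $[v]$ with impulses $\Lambda_i$. The work is
$$-\tfrac12[v]^TD[v]-\frac{\mu}{\sqrt{1+\mu^2}}\sum_i|J_iv^+|\,|\Lambda_i|.$$
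Vertical momentum balance and (C2) bound $\sum_i|\Lambda_i|$ by a multiple of $|[v]|$. Hence (C3) holds uniformly on compact sets of configurations.

Our estimates use neither existence nor uniqueness of solutions. For existence under Routh's process, see [6].

### B. Foot coordinates

The *pose* of a foot is the tuple of positions of its contact points. A configuration is *regular* if the map from $q$ to the two poses is a submersion there. Near such a configuration we use coordinates $q=(x,z)$, where $x$ describes the pose of one foot or of both. Each pose is given by the position of one contact point and by orientation parameters. Vertical translation of these feet is then a constant vector $\zeta$, and $J_i\zeta=\mathbf n$.

Put $w=\dot x$, let $\pi$ be the $z$-component of $Dv$, and put $\sigma=(z,\pi)$. Then $(x,w,\sigma)$ are state coordinates. The $J_i$ have no $z$-columns, so we write $J_iv=J_i(x)w$. As long as only the feet described by $x$ receive impulses, (1) becomes
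$$x'=w\,t',\qquad Mw'=\sum_iJ_i^T\Lambda_i'-F\,t',\qquad\sigma'=f\,t'.\tag{2}$$
Here $M=([D^{-1}]_{xx})^{-1}$, $F=M[D^{-1}(H-Bu-d_f)]_x$, and $f$ is smooth in $(\xi,u,d_f,d_m)$. In particular, contact impulses do not appear in the equation for $\sigma$. Ideal motions satisfy the same equations.

When $x$ describes both feet, the plastic impact map of the hybrid model is
$$\Delta(x,w,\sigma)=(x,0,\sigma).$$
It is the $D$-orthogonal projection of the velocity, so it does not depend on the coordinates.

### C. Gaits and controllers

Let $G=SE(2)$ be the group of horizontal translations and rotations about the vertical.

**Definition 3.** *A gait is a motion $(q^*,u^*,\lambda^*)$ of the undisturbed robot with the following properties.*

- *Each step lasts a time $T$ and is the mirror image of the previous step, up to an element of $G$.*
- *On $[0,T_d]$, where $0<T_d<T$, both feet are planted and the configuration is regular. On $(T_d,T)$ one foot is planted and the other is clear.*
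- *$q^*$ is continuous and piecewise $C^2$, and $u^*,\lambda^*$ are piecewise continuous. The reactions $\lambda_i^*$ at the stance feet lie in a compact subset of the interior of $K_\mu$.*
- *The velocity is continuous except at touchdown, where it may jump under impulses $\Lambda_i^*\in K_\mu$.*

**Definition 4.** *A gait is soft if:*

- **(S1)** *its velocity is continuous;*
- **(S2)** *$\ddot g_i^*(T^-)>0$ at each point of the landing foot, and $\ddot p_i^*(T_d^+)$ is a positive multiple of $\mathbf n$ at each point of the lifting foot;*
- **(S3)** *the stance reactions at $0^+$ and at $T_d^+$ are positive multiples of $\mathbf n$.*

Softness constrains only the switching instants. It places no bound on the walking speed.

We use controllers of the form
$$u=u^*(t)+\kappa(t,\xi).\tag{3}$$
The feedback $\kappa$ vanishes on the gait, is $G$-invariant, and shares the step symmetry. It is $C^2$ in $\xi$, and it and these derivatives are piecewise continuous in $t$. The clock is never reset, so no contact event has to be detected. We write $\ell$ for a Lipschitz constant of $\kappa(t,\cdot)$ near the touchdown time and state.

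The error $\varepsilon(t)$ is the distance from $\xi(t)$ to $\xi^*(t)$ in a fixed Riemannian metric on $X=TQ/G$. The configuration error $\varepsilon_q(t)$ is defined likewise on $Q/G$. Solutions start at a scheduled touchdown, $t=0$, where neither foot need be planted.

**Constants.** Below, $c$ and $C$ denote positive constants that depend only on the robot, the gait, $\mu$, $\eta$ and fixed choices of coordinates. The constants $C_\kappa$, and the meaning of "small", may also depend on $\kappa$.

## IV. Finite Time Settling of Vertically Loaded Feet

Let $x$ describe one foot or both. Fix a pose $\bar x$ with horizontal soles, a matrix $\bar M\succ0$, and a load $\nu_i>0$ at each contact point. Put
$$U=\sum_i\nu_ig_i,\qquad E=\tfrac12w^TMw+U.$$
The feet are planted exactly when $E=0$.

**Lemma 2.** *There are $\delta_0,C_0>0$, depending only on these data, the soles, $\mu$ and $\eta$, with the following property. Let a curve satisfy (C1)–(C3) and*
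$$x'=w\,t',\qquad Mw'=\sum_iJ_i^T\Lambda_i'-(\nabla U+r)\,t'$$
*on $[t_1,t_2]$. Suppose $M(t)$ is symmetric and Lipschitz, and for almost every $t$,*
$$|x-\bar x|+\|M-\bar M\|+|r|+\|\dot M\|\,|w|\le\delta_0.\tag{4}$$
*If $E(t_1)\le\rho^2$ with $\rho\ge0$, then $E\le4\rho^2$ on $[t_1,t_2]$ and $E=0$ on $(t_1+C_0\rho,t_2]$.*

*Proof.* **Energy balance.** Differentiation gives
$$E'=\sum_i(J_iw)\cdot\Lambda_i'+\big(\tfrac12w^T\dot Mw-w^Tr\big)t'.$$
Let $I(a,b)=\int\sum_i|J_iw||\Lambda_i'|\,ds$ between times $a\le b$. By (C3) and (4), there is $c_1$, independent of small $\delta_0$, such that
$$E(b)+\eta I(a,b)\le E(a)+2c_1\delta_0\int_a^b\sqrt E\,dt.\tag{5}$$
Consequently,
$$\sqrt{E(b)}\le\sqrt{E(a)}+c_1\delta_0(b-a).\tag{6}$$

**Lossless motions are short.** Put $\bar J_i=J_i(\bar x)$ and $\bar F=\sum_i\nu_i\bar J_i^T\mathbf n$. Call a Lipschitz curve $(t,g,w,\Lambda)$ with $t'\ge0$ *lossless* if the $g_i$ on each foot are the vertex values of a nonnegative affine function on the sole, and almost everywhere
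$$\begin{gathered}\bar Mw'=\sum_i\bar J_i^T\Lambda_i'-\bar F\,t',\qquad g_i'=\mathbf n^T\bar J_iw\,t',\\ \Lambda_i'\ne0\ \Longrightarrow\ g_i=0\ \text{ and }\ \bar J_iw=0.\end{gathered}\tag{7}$$
Its energy $\frac12w^T\bar Mw+\sum_i\nu_ig_i$ is constant. We claim that there is $T_0$ such that no lossless curve of energy $1$ lasts for a time $T_0$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\Lambda_i'\cdot\bar J_iw'=0$ almost everywhere, and (7) gives
$$w'^T\bar Mw'=-t'\,\bar F^Tw'.\tag{8}$$

Fix $s$ with $t'>0$, outside a null set. Since the energy is $1$, some foot has a positive gap or a moving contact point. The points of this foot with $\Lambda_i'\ne0$ lie in a proper, possibly empty, face of its sole:

- If some gap is positive, the zero set of the gap function is such a face.
- If all its gaps vanish, so do their derivatives, and all its contact velocities are horizontal. A nonzero horizontal rigid velocity field vanishes at no more than one vertex, and at none if the sole is a point.

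For each proper face, fix an affine function on the sole that vanishes on that face and has vertex values $a_i\ge0$, not all zero. A combination of vertical translation and tilt gives a vector $\omega$ with $\bar J_i\omega=a_i\mathbf n$ on this foot and $\bar J_i\omega=0$ on the other. Multiplying (7) by $\omega^T$ gives
$$\omega^T\bar Mw'=-t'\sum_i\nu_ia_i.$$
There are finitely many faces, so $w'^T\bar Mw'\ge c_2t'^2$ for a fixed $c_2>0$. By (8),
$$-\bar F^Tw'\ge c_2t'.$$
This also holds where $t'=0$, because (8) gives $w'=0$ there. At energy $1$, $|\bar F^Tw|$ is bounded by a constant $c_3$. The duration is therefore at most $2c_3/c_2$, and any larger $T_0$ proves the claim.

**Contraction.** We next show that for small enough $\delta_0$, every $\rho>0$ and every $[a,a+T_0\rho]\subset[t_1,t_2]$,
$$E(a)\le\rho^2\quad\Longrightarrow\quad E(a+T_0\rho)\le(1-\delta_0)^2\rho^2.\tag{9}$$
Otherwise take a sequence of counterexamples with $\delta_0\to0$. In each, replace $(t-a,g,w,\Lambda)$ by
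$$\big((t-a)/\rho,\ g/\rho^2,\ w/\rho,\ \Lambda/\rho\big),$$
with $\Lambda$ starting at zero. The equations for $w$ and $g$, and the inequalities (5) and (6), keep their form. The rescaled curves last for a time $T_0$. By (5), (6) and the failure of (9), their final energies tend to $1$ and $I(0,T_0)\to0$.

Multiply the momentum equation by $\zeta^T$ and integrate. The boundary values of $\zeta^TMw$ are bounded by (6). The term containing $\dot Mw$ is unchanged by the rescaling and is bounded by (4). Thus $\sum_i\int\mathbf n^T\Lambda_i'$ is bounded. By (C2), so is $\sum_i\int|\Lambda_i'|$.

Reparametrize each curve by $t+\sum_i\int|\Lambda_i'|$, and extend it by a constant to a common bounded interval. The curves are now uniformly bounded and uniformly Lipschitz, including during impacts. A subsequence converges uniformly, with derivatives converging weakly. Since $M\to\bar M$, $J_i\to\bar J_i$ and $r\to0$ uniformly, the limit satisfies the two equations in (7).

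On a compact interval where the limit has $g_i>0$, (C1) makes the approximating $\Lambda_i$ eventually constant. On a compact interval where it has $\bar J_iw\ne0$, their variation tends to zero because $I\to0$. So the implication in (7) holds too. The gaps of a rigid sole are affine, and this passes to the limit. We have obtained a lossless curve of energy $1$ and duration $T_0$, a contradiction.

**Iteration.** Take $\delta_0<1$ with $c_1\delta_0T_0\le1$, and let $\rho>0$. Apply (9) successively with $\rho_j=(1-\delta_0)^j\rho$. Each level $E\le\rho_j^2$ is reached within the time $\sum_jT_0\rho_j=T_0\rho/\delta_0$.

Once $E\le\rho_j^2$, repeated use of (9) with the same $\rho_j$, together with (6), gives $E\le4\rho_j^2$ at all later times. The lemma follows with $C_0=T_0/\delta_0$. The case $\rho=0$ follows by letting $\rho\downarrow0$. ∎

## V. Stability of Walking

Throughout this section the gait is soft and the controller has the form (3). We compare solutions with ideal motions at the two changes of support.

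### A. Touchdown

Place a touchdown at $t=0$. In the next lemma, $\xi_0$ may have negative gaps, since an ideal motion ignores the ground under the swing foot.

**Lemma 3.** *There are constants $a_1,a_2,C$ independent of $\kappa$, and $t_0>0$ depending on $\kappa$, such that the following holds for small $\rho>0$. Suppose*
$$|\xi_0-\xi^*(0)|+\|d\|\le\rho,\qquad\max_i|g_i(\xi_0)|\le\rho^2.\tag{10}$$

*(a) A single support ideal motion $\hat\xi$ with $\hat\xi(0)=\xi_0$ keeps the landing foot clear on $[-t_0,-a_1\rho]$.*

*(b) Let a solution either agree with such a motion at $-a_1\rho$, or start from $\xi_0$ at $t=0$. Then both feet are planted at $a_2\rho$. The double support ideal motion $\check\xi$ through that state satisfies*
$$|\check\xi(0)-\Delta\xi_0|\le C(1+\ell)\rho^2.\tag{11}$$
*Between its start and $a_2\rho$, the solution satisfies $\varepsilon\le C\rho$ and*
$$\varepsilon_q\le C_\kappa\big(\rho^2+|\xi_0-\xi^*(0)|+\|d\|\big).$$

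*Proof.* Use (2) for both feet, and let $\nu_i\mathbf n=\lambda_i^*(0^+)$. On the gait, $F=\nabla U$ at $0^+$. There is therefore a neighborhood $\mathcal N$ of $(t,\xi,d)=(0,\xi^*(0),0)$, depending on $\kappa$, on which:

- $|\kappa|\le1$, so that $|F|+|f|+\|\dot M\|\le C$ and ideal accelerations are bounded by $C$;
- $f$ is $C(1+\ell)$-Lipschitz in $(x,w,\sigma)$;
- for $t<0$, single support ideal motions have $\ddot g_i\ge c$ on the landing foot, by (S2);
- for $t>0$, condition (4) holds with $r=F-\nabla U$.

(a) Choose $t_0$ so that $\hat\xi$ remains in $\mathcal N$ on $[-t_0,0]$. By (S1) and (10), $|\dot g_i(0)|\le C\rho$. Hence
$$g_i(t)\ge-\rho^2-C\rho|t|+\tfrac12ct^2,$$
which is positive for $t\le-a_1\rho$ if $a_1$ is large.

(b) We derive the estimates while the solution is in $\mathcal N$. They place it, also after any impact, within $C\rho$ of $\xi^*(0)$. For small $\rho$ it therefore cannot leave $\mathcal N$.

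In the first case, $|\hat w|\le C\rho$ on $[-a_1\rho,0]$. The energy balance of Lemma 2, with $U=0$ and the bounded force $r=F$, shows that $\sqrt{w^TMw}$ grows at a rate of at most $C$. Thus $|w|\le C\rho$ and $|x-\hat x|\le C\rho^2$ on this interval.

In both cases, (10) now gives $E(0)\le C\rho^2$. By Lemma 2, $|w|\le C\rho$ afterwards, and the feet are planted at $a_2\rho$ for a suitable $a_2$.

For $t>0$, define $\hat\xi$ to be the double support ideal motion from $\Delta\xi_0$. Its components $\hat x$ and $\hat\sigma$ are continuous at $0$. Throughout the window,
$$|w-\hat w|\le C\rho,\qquad|x-\hat x|\le C\rho^2.$$
The variables $\sigma$ and $\hat\sigma$ obey the same equation in (2), so
$$|\dot\sigma-\dot{\hat\sigma}|\le C(1+\ell)\big(\rho+|\sigma-\hat\sigma|\big).$$
They agree initially, and the window has length at most $(a_1+a_2)\rho$. For $(1+\ell)\rho$ small, Gronwall's inequality gives $|\sigma-\hat\sigma|\le C(1+\ell)\rho^2$.

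At $a_2\rho$ we have $w=\hat w=0$, so $|\check\xi-\hat\xi|\le C(1+\ell)\rho^2$ there. Flowing both ideal motions back to $0$ changes this bound by a bounded factor, which proves (11). The bounds on $\varepsilon$ and $\varepsilon_q$ follow from these estimates and the Lipschitz dependence of $\hat\xi$ on $\xi_0$ and $d$. ∎

### B. Lift-off

**Lemma 4.** *There is $t_0>0$ with the following property. If both feet are planted at $T_d$ and $\varepsilon(T_d)+\|d\|$ is small, then the solution is the single support ideal motion on $[T_d,T_d+t_0]$. Its swing foot is clear on $(T_d,T_d+t_0]$.*

*Proof.* Shift $T_d$ to $0$, use (2) for both feet, and put $\bar a=\ddot x^*(0^+)$. The stance components of $\bar a$ vanish. By (S2), for $x$ near $x^*(0)$,
$$(J_i\bar a)\cdot\lambda\ge0\quad\text{for all }i\text{ and all }\lambda\in K_\mu,$$
and $\mathbf n^TJ_i\bar a\ge c$ on the swing foot.

Let $U=\sum_i\nu_ig_i$, summed over the stance foot, where $\nu_i\mathbf n$ are the reactions in (S3). Then $F=\nabla U-M\bar a+r$. Given $\delta_1>0$, we have $|r|\le\delta_1$ when $t>0$, the error and the disturbance are small enough.

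Put $\tilde w=w-t\bar a$ and $\tilde E=\frac12\tilde w^TM\tilde w+U$. Since $\nabla U^T\bar a=0$,
$$\tilde E'=\sum_i(J_iw)\cdot\Lambda_i'-t\sum_i(J_i\bar a)\cdot\Lambda_i'+\big(\tfrac12\tilde w^T\dot M\tilde w-\tilde w^Tr\big)t'.$$
The first term has nonpositive integral by (C3), and the second is nonpositive by (C2). As $\tilde E(0)=0$, Gronwall's inequality gives $|\tilde w|\le C\delta_1t$. This also keeps the error small on a fixed interval $[0,t_0]$.

On the swing foot, $\dot g_i\ge(c-C\delta_1)t$. For small $\delta_1$, this foot is therefore clear for $t>0$, and there is no velocity jump at $t=0$.

Now write (2) for the stance foot alone. By (S3), condition (4) holds after reducing $t_0$ and the allowed error. Lemma 2 with $\rho=0$ keeps this foot planted. The solution is therefore the ideal motion. ∎

### C. Poincaré maps

Let $\mathcal M\subset X$ be the manifold of states with both feet planted on level ground. Choose a chart $y$ on $\mathcal M$ centered at $\xi^*(0)$, and a smooth retraction $R$ of a neighborhood in $X$ onto $\mathcal M$.

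Start the undisturbed ideal motion at $y$, release the swing foot at $T_d$, and continue to $T$. Let $P(y)\in X$ be the final state, mirrored so that $P(0)=\xi^*(0)$. The map $P$ is $C^2$. With $g$ the vector of gaps, define
$$\mathcal A=\partial_y(R\circ\Delta\circ P)(0),\qquad\mathcal C=\partial_y(g\circ P)(0).\tag{12}$$
Both matrices are computed in the usual hybrid model. The matrix $\mathcal A$ is its linearized step map, and $\mathcal Cy$ is the error in the height and tilt of the landing foot.

## VI. ISS of Periodic Gaits

### A. Main theorem

**Theorem 1.** *For every soft gait and every $\eta>0$ there is a constant $L_0$, independent of the feedback, with the following property. Suppose that, for the controller (3), $\mathcal A$ is Schur stable and*
$$L_0(1+\ell)\sum_{j\ge0}\|\mathcal C\mathcal A^j\|<1.\tag{13}$$
*Then there are $\delta,\gamma,N>0$ such that every solution with $\varepsilon(0)+\|d\|\le\delta$ satisfies*
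$$\varepsilon_q(t)\le Nb(t),\qquad\varepsilon(t)\le N\sqrt{b(t)},\qquad b(t):=e^{-\gamma t}\varepsilon(0)+\|d\|.\tag{14}$$
*At times farther than $N\sqrt{b(t)}$ from a scheduled touchdown, the feet are in their scheduled contact states and $\varepsilon(t)\le Nb(t)$. In particular, the gait is locally e-ISS.*

The constants are common to all contact laws with the given $\mu$ and $\eta$. If $\mathcal C=0$, condition (13) is automatic and linear stability of the hybrid model suffices.

### B. Proof of main theorem

At each step we mirror the robot, shift time, and apply an element of $G$, so that the same coordinates can be used. Whenever a value of $\rho$ below is zero, we use an arbitrarily small positive value instead.

**Initialization.** Apply Lemma 3(b) with $\xi_0=\xi(0)$ and $\rho^2=C(\varepsilon(0)+\|d\|)$. The solution reaches a double support ideal motion $\check\xi_0$ with both feet planted. Let $y_0$ be the coordinate of $R\check\xi_0(0)$. Then
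$$|y_0|\le C_\kappa(\varepsilon(0)+\|d\|).$$

**One step.** Suppose that shortly after touchdown $j$ the solution reaches an ideal motion $\check\xi_j$ with both feet planted. Let $y_j$ be the coordinate of $R\check\xi_j(0)$, and suppose it is small. The ground heights are at most $\|d\|$, so $\check\xi_j(0)$ is within $C\|d\|$ of $R\check\xi_j(0)$.

Continue this ideal motion, with the actual disturbance, through lift-off to time $T$. It stays within $C_\kappa(|y_j|+\|d\|)$ of the gait. Its mirrored final state $\xi_0$ satisfies
$$|\xi_0-P(y_j)|\le C_\kappa\|d\|.$$
By (12), condition (10) holds with
$$\rho^2=|\mathcal Cy_j|+C_\kappa(|y_j|^2+\|d\|).\tag{15}$$

The reactions of this ideal motion are strictly admissible. Indeed, the required force $F$ is uniformly close to its nominal value. The map $(\lambda_i)\mapsto\sum_iJ_i^T\lambda_i$ onto the forces on the stance poses has a bounded right inverse along the gait. So the $\lambda_i$ can be chosen uniformly close to $\lambda_i^*$.

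We now follow the solution, using a common $t_0$ in Lemmas 3 and 4.

1. By (C4), it agrees with the ideal motion until $T_d$.
2. By Lemma 4, it continues to agree until $T_d+t_0$.
3. The ideal swing foot is clear on $[T_d+t_0,T-t_0]$ by compactness, and on $[T-t_0,T-a_1\rho]$ by Lemma 3(a). By (C4), the agreement lasts until $T-a_1\rho$.
4. By Lemma 3(b), both feet are planted at $T+a_2\rho$. This defines $\check\xi_{j+1}$ and $y_{j+1}$.

The maps $R$ and $\Delta$ are smooth and independent of $\kappa$, and $\Delta$ depends smoothly on $d_m$. Hence (11) and (15) give
$$|y_{j+1}-\mathcal Ay_j|\le L_0(1+\ell)|\mathcal Cy_j|+C_\kappa(|y_j|^2+\|d\|),$$
with $L_0$ independent of $\kappa$.

**Induction.** By (13) and Lemma 1,
$$V(y_{j+1})\le\varrho V(y_j)+C_\kappa\|d\|.$$
For small $\delta$, all $y_j$ thus remain in the range where the preceding argument applies, and
$$|y_j|\le C_\kappa\big(\varrho^j\varepsilon(0)+\|d\|\big).$$
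Put $\gamma=-T^{-1}\log\varrho$. Outside the touchdown windows the solution is ideal, so $\varepsilon\le C_\kappa b$. In each window $\rho^2\le C_\kappa b$, and the last statement of Lemma 3 gives (14). ∎

## VII. Applications and Conclusions

### A. Joint PD control

**Theorem 2.** *Let the feet be flat and all joints actuated. Fix a soft gait, $\eta>0$, and symmetric matrices $K_p,K_d\succ0$. For every sufficiently large $k$, the controller*
$$u=u^*(t)-k^2K_p\big(\theta-\theta^*(t)\big)-kK_d\big(\dot\theta-\dot\theta^*(t)\big)\tag{16}$$
*satisfies the hypotheses of Theorem 1, and so renders the gait locally e-ISS.*

*Proof.* The Appendix shows that $\|\partial_yP(0)\|\le Cke^{-ck}$. By (12), $\mathcal A$ and $\mathcal C$ obey bounds of the same form. Thus $\|\mathcal A\|\le\frac12$ for large $k$. Since $\ell\le Ck^2$, the left side of (13) is at most $Ck^3e^{-ck}$, which tends to zero. ∎

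With diagonal gains, each motor needs only its own joint state and the clock. The term $u^*$ can be absorbed by shifting the position reference to $\theta^*+k^{-2}K_p^{-1}u^*$.

### B. Underactuated robots

**Theorem 3.** *Consider a soft gait of a robot with any of the three kinds of sole and any set of actuated joints. Linearize the ideal step, modulo $G$, with $\kappa=0$. Suppose that every initial error $y$ can be steered to zero error at time $T$ by an input supported in a fixed interval $[t_a,t_b]\subset(0,T)$. Then, for every $\eta>0$, some controller (3) renders the gait locally e-ISS.*

*Proof.* For the linearized step, minimize
$$\int_{t_a}^{t_b}|\delta u|^2\,dt+\Omega\,|\delta\xi(T)|^2.$$
At lift-off the double support state space is included linearly in the single support state space. Solving the Riccati equation on the two phases gives an optimal linear feedback with a bounded, piecewise continuous gain.

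By null controllability, the optimal cost is at most $C|y|^2$, independently of $\Omega$. Extend the feedback off the contact manifolds in charts of $X$, and set it to zero outside $[t_a,t_b]$. Then $\ell=0$ and $\|\partial_yP(0)\|^2\le C/\Omega$. Theorem 1 applies for large $\Omega$. ∎

### C. Construction of soft gaits

Let $\mathcal P=A(q)v\in\mathbb R^6$ be the total linear momentum and angular momentum about the origin.

**Assumption 1.** *At $q^*(0)$ and $q^*(T_d)$, the velocities that keep both feet at rest produce every value of $\mathcal P$.*

This holds, for example, if each leg has six joints in a nonsingular posture and the legs are light enough compared with the trunk.

**Theorem 4.** *Let all joints be actuated, and let a gait, possibly with impacts, satisfy Assumption 1. If the feet are not flat, assume also that the linearized double support dynamics at the nominal footholds is controllable on some $[t_a,t_b]\subset(0,T_d)$. Then, for every small $\tau>0$, there is a soft gait with the same footholds and timing whose configuration is uniformly within $O(\tau)$ of the given one. At times farther than $\tau$ from a change of support, its velocity and torque are also within $O(\tau)$.*

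*Proof.* The six base equations of motion state that $\dot{\mathcal P}=\mathcal W(q,\lambda)$, where $\mathcal W$ is the total wrench of gravity and the reactions. Since all joints are actuated, the remaining equations only define $u$.

Near either switching configuration, use coordinates $(x,z)$ for both feet. By Assumption 1, we can split $z=(z_1,z_2)$ so that the block $A_1$ of $A=(A_x,A_1,A_2)$ is invertible. We may therefore prescribe $x(t)$, $z_2(t)$ and $\lambda(t)$, and obtain a motion by solving
$$\dot z_1=A_1^{-1}(\mathcal P-A_x\dot x-A_2\dot z_2),\qquad\dot{\mathcal P}=\mathcal W(q,\lambda).\tag{17}$$

Measure time from the switching instant. For $|t|\le\tau$, put
$$\phi(t)=\operatorname{sgn}(t)\Big(\frac{2t^2}{\tau}-\frac{|t|^3}{\tau^2}\Big),\qquad\psi(t)=t^2\Big(1-\frac{|t|}{\tau}\Big)^2.$$
The function $\phi$ is increasing and has $\phi(0)=\dot\phi(0)=0$. At $\pm\tau$, $\phi$ agrees with the identity to first order and $\psi$ vanishes to first order.

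On the swing side of the switch, give the swing foot its nominal pose at time $\phi(t)$, raised by $\psi(t)$. This pose has bounded velocity, is at rest at $t=0$, and has $g_i\ge\psi$. The foot stays clear. Stance feet remain at their footholds.

**Touchdown.** On $[-\tau,\tau]$, let $z_2$ be the cubic that matches the nominal values and velocities at both ends. At the stance points prescribe
$$\lambda_i=\begin{cases}\lambda_i^*,&-\tau\le t<0,\\ \mathbf n,&0\le t<\tau/2,\\ \lambda_i^*+2\Lambda_i^*/\tau,&\tau/2\le t\le\tau.\end{cases}$$
These reactions are strictly admissible. Solve (17) from the nominal state at $-\tau$.

The quantities $\dot x$, $\dot z_2$ and $\int|\lambda|$ are bounded uniformly in $\tau$. Thus $v$ is bounded and $q$ moves by $O(\tau)$. The total impulse at $p_i$ is $\Lambda_i^*+O(\tau)$, so $\mathcal P(\tau)=\mathcal P^*(\tau)+O(\tau)$. The state at $\tau$ is therefore within $O(\tau)$ of the nominal state. The velocity is continuous, the reactions at $0^+$ are vertical, and $g_i\ge\psi$ gives $\ddot g_i(0^-)\ge2$.

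**Lift-off.** On $[0,\tau]$, take $z_2=z_2^*$ and $\lambda_i=\mathbf n$ on the stance foot. Solve (17) backward from the nominal state at $\tau$. At $0$ both feet are planted, and the state is within $O(\tau)$ of the nominal state. The nominal swing foot starts from rest, so its reparametrized pose has zero acceleration at $0^+$. Hence $\ddot p_i(0^+)=2\mathbf n$.

**Closing the orbit.** It remains to join the two windows through double support. With flat feet this phase is fully actuated, because every nonzero velocity that fixes a foot moves some joint. So the controllability hypothesis holds in all cases.

Use $u^*$ forward from the first window to $t_a$, and backward from the second window to $t_b$. The two resulting states are within $O(\tau)$ of the nominal ones. By controllability and the implicit function theorem, a torque correction of size $O(\tau)$ on $[t_a,t_b]$ joins them. The reactions between the windows change by $O(\tau)$ and remain strictly admissible. Regularity also persists for small $\tau$. Extending by the step symmetry gives a soft gait. ∎

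If the given gait has an impact, the torques in the touchdown window can be of order $1/\tau$.

**Remark 1.** In many flat-footed gaits the load on one foot fades to zero at an end of double support. Suppose all joints are actuated and the other foot has strictly admissible reactions there. Add a small vertical force at each vertex of the lightly loaded foot, and subtract the same wrench from the other foot. This leaves $\mathcal W$ and the motion unchanged, and restores the strictness required by Definition 3.

### D. Sharpness of the gain

The square root in (14) cannot be improved for any soft gait or any controller (3). Start on the gait, and raise the ground under the next footfall by a small $h>0$. By (C4) and Lemma 4, the solution follows the gait until some nominal gap of the landing foot falls to $h$. By (S1) and (S2), that point has $\dot g_i^*\le-c\sqrt h$. Immediately afterwards, (C1) forces $\dot g_i\ge0$. Hence $\sup_t\varepsilon(t)\ge c\sqrt h$, while $\|d\|=h$.

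**Conclusions.** For flat-footed bipeds with all joints actuated, Theorems 2 and 4 show that every gait satisfying Assumption 1 is arbitrarily close in configuration to a gait that time based PD control renders locally e-ISS. The guarantee holds for all contact laws in Definition 2, and it replaces the assumption of a small impact error by the estimate (11).

The results have the following limits:

- The constants come partly from compactness and are not explicit. The tolerance $\delta$ may shrink as the gains grow.
- Horizontal position and heading are not regulated.
- The feedforward torque requires an approximate model.
- The static friction rule (C4) is assumed between changes of support.
- Passive leg springs, such as those of DURUS, are outside Theorems 2 and 4. A natural next step is a version of Lemma 2 for loads that grow continuously from zero.

## Appendix: PD Tracking in the Ideal Dynamics

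We prove the bound used in Theorem 2. Here $C$, $c$ and the constants in $O(\cdot)$ are independent of $k\ge1$.

One flat foot stays planted throughout the step, so the state modulo $G$ is $(\theta,\dot\theta)$. The linearized joint error $e$ satisfies
$$D_s\ddot e+R_1\dot e+R_2e=-k^2K_pe-kK_d\dot e+\Gamma^T\chi.$$
The matrix $D_s(t)$ is Lipschitz and uniformly positive definite. The matrices $R_1,R_2$ are bounded and independent of $k$.

In double support, $\Gamma(t)$ is the Jacobian of the relative pose of the feet, $\chi$ is a multiplier, and $\Gamma e$ is constant. The matrix $\Gamma$ has full row rank by regularity, and $\dot\Gamma$ is Lipschitz. In single support the term $\Gamma^T\chi$ is absent. Put $\Xi=|\dot e|^2+k^2|e|^2$.

**Double support.** Let $\omega=\dot e+\Gamma^+\dot\Gamma e$, where $\Gamma^+$ is the pseudoinverse. Then $\Gamma\omega=0$ and $\omega-\dot e=O(|e|)$. The function
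$$V_1=\tfrac12\omega^TD_s\omega+\tfrac12k^2e^TK_pe$$
is uniformly equivalent to $\Xi$. In its derivative the multiplier drops out and the terms $\pm k^2\omega^TK_pe$ cancel. This leaves
$$\dot V_1=-k\,\omega^TK_d\omega+O(\Xi)\le CV_1.$$
Hence $\Xi(T_d)\le C\,\Xi(0)$.

**Single support.** As in [7], [19], add a cross term:
$$V_2=\tfrac12\dot e^TD_s\dot e+\tfrac12k^2e^TK_pe+\alpha k\,e^TD_s\dot e.$$
Then
$$\dot V_2=-k\,\dot e^T(K_d-\alpha D_s)\dot e-\alpha k^3e^TK_pe-\alpha k^2e^TK_d\dot e+O(\Xi).$$
Fix $\alpha>0$ small. Then $V_2$ is uniformly equivalent to $\Xi$, and Young's inequality gives $\dot V_2\le-ckV_2$ for large $k$.

Combining the two phases gives $\Xi(T)\le C\exp(-ck)\,\Xi(0)$. Returning to the unweighted norm yields $\|\partial_yP(0)\|\le Ck\exp(-ck)$, with a smaller $c$. ∎
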